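\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lp}{\mathcal{L}(\pi)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}

\title[Entropy games on standard Borel spaces]{Markov chain entropy games on standard Borel spaces: value, equilibria and a zero-one law for sparse strategies}
\author{Claude}
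\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the entropy game of Choi and Wolfer, a probabilist draws a Markov generator $L$ from a family $\B$, Nature chooses a $\pi$-reversible generator $M$, and the payoff is the $f$-divergence $D_f(M\|L)$. Their minimax theorem concerns finitely many generators, or their convex hull, on a finite state space. We prove the minimax identity, and that Nature has an optimal strategy, for an arbitrary family of jump generators with $\sigma$-finite flux on a standard Borel space. We use the lower semicontinuous convention at zero rates, and assume that the convex function $f\geq0$, with $f(1)=0$, is not identically zero on either side of $1$. We then determine exactly which $f$ guarantee a mixed strategy Nash equilibrium for every family of finite fluxes that is compact in total variation. Finally, we prove a zero-one law for the fraction of the value that the probabilist can secure in every game by mixing $k$ generators. It tends to $1$ as $k\to\infty$ if $f$ satisfies an explicit growth condition, and it equals $0$ for every $k$ otherwise.
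\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the zero-sum game with parameters $(f,\B,\pi)$ introduced by \citet{CW}. Here $f$ is a convex function, $\B$ is a family of Markov generators on a state space $\X$, and $\pi$ is a distribution on $\X$. A probabilist draws $L\in\B$ from a prior $\mu$. Nature answers with a $\pi$-reversible generator $M$ and pays $D_f(M\|L)$. Formal definitions are in Section \ref{sec:prelim}. Theorems 3.1 and 3.2 of \citet{CW} treat a finite $\X$ and a finite family or its convex hull. They state that the minimax identity holds, that a mixed strategy Nash equilibrium exists, and that Nature's optimal strategy is unique under strict convexity. \citet{LC} obtain an analogous equilibrium for factorizable chains under the Kullback--Leibler divergence, again with $\X$ and $\B$ finite.

More is known when the players choose probability measures. Minimax theorems for infinite families are due to \citet{K74} and \citet{H97} for relative entropy, to \citet{GZ06} for $f$-divergences, and to \citet{N19} for R\'enyi divergences. These results do not cover the entropy game. The flux $\pi(dx)M(x,dy)$ chosen by Nature must be symmetric, must come from a kernel, and may have infinite mass.

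A second line of work asks how much randomization a player needs. In bounded matrix games, nearly optimal strategies exist whose support is logarithmic in the number of actions of the opponent \citep{A94,LY94}. The circumradius of a Euclidean set is nearly attained on a subset of dimension-free size \citep{BC08}, but this fails for general norms \citep{BK13}.

Three questions arise. Does the minimax identity depend on the finiteness of $\X$ and $\B$? For which divergences does the probabilist have an optimal strategy? For which divergences is a bounded number of generators always nearly enough? We answer them for jump generators with $\sigma$-finite flux on standard Borel spaces. Throughout, $f$ is not identically zero on either side of $1$, and $D_f$ is lower semicontinuous at zero rates unless stated otherwise. Our contributions are the following.

\begin{enumerate}
\item We prove the minimax identity for every nonempty family $\B$, with no compactness or domination assumption (Theorem \ref{thm:minimax}). Finitely supported priors approach the value, and Nature attains it. Nature's optimal strategy is unique if $f$ is strictly convex and both $f(0)$ and the value are finite.

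\item We classify the $f$ for which every family of finite fluxes that is compact in total variation has an equilibrium (Theorem \ref{thm:nash}). On general state spaces the condition is that $f(0)$ and $f'(\infty)$ are finite. On finite state spaces the only exception is $f(0)<\infty=f'(\infty)$. This exception also shows that the convex hull case of \citet[Theorem 3.2]{CW} needs a further hypothesis (Example \ref{ex:two}).

\item We reduce the worst-case fraction of the value secured by $k$ generators to a problem about one real random variable. We prove that this fraction either tends to $1$ or vanishes identically, according to an explicit condition on $f$ (Theorem \ref{thm:sparse}). We compute it exactly for total variation and for the $\alpha$-divergences with $0<\alpha\leq1/2$.
\end{enumerate}

The subgradient algorithm of \citet{CW} is not considered here. Section \ref{sec:prelim} sets up the game, Section \ref{sec:main} states the results with examples, and Section \ref{sec:proofs} contains the proofs.

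\subsection{Notations}

We write $x^+$ and $x^-$ for the positive and negative parts of $x$, and $f'$ for the right derivative of $f$. We set $0\cdot\infty=0$. The relation $u\lesssim v$ means $u\leq Cv$ for a constant $C$, and $u\asymp v$ means $u\lesssim v\lesssim u$. For a random variable $Z$, we denote independent copies by $Z_1,Z_2,\ldots$ and put $\overline Z=(Z_1+\cdots+Z_k)/k$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generators and $f$-divergences}

Let $\X$ be a standard Borel space, $\pi$ a probability measure on it, and $E=\{(x,y)\in\X^2:x\neq y\}$. If $\X$ is countable, we assume that $\pi$ is positive. A \emph{generator} is a jump rate kernel $L(x,dy)$, with $L(x,\{x\})=0$, whose \emph{flux} $\pi(dx)L(x,dy)$ is $\sigma$-finite. We identify a generator with its flux. By disintegration, the fluxes are exactly the $\sigma$-finite measures on $E$ that give no mass to $N\times\X$ when $\pi(N)=0$.

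The set $\Lp$ of $\pi$-reversible generators consists of the \emph{symmetric} fluxes, those invariant under $(x,y)\mapsto(y,x)$. Any countable set of fluxes is dominated by a finite symmetric measure. This measure can be taken in $\Lp$ if the fluxes are in $\Lp$. Densities between symmetric measures will always be chosen symmetric.

Let $f:(0,\infty)\to[0,\infty)$ be convex with $f(1)=0$. Our standing assumption is
\begin{equation}\label{eq:standing}
f(0):=\lim_{t\downarrow0}f(t)\in(0,\infty],\qquad f'(\infty):=\lim_{t\to\infty}\frac{f(t)}t\in(0,\infty].
\end{equation}
If either limit is zero, every game considered by \citet{CW} has value zero, since Nature can choose all rates zero or all rates large. Put
\[
\ph(a,b)=bf(a/b)\quad(b>0),\qquad \ph(a,0)=af'(\infty).
\]
The function $\ph$ is jointly convex, lower semicontinuous and positively homogeneous on $[0,\infty)^2$. It vanishes on the diagonal, so it does not decrease when one argument moves away from the other. Supporting lines of $f$ and \eqref{eq:standing} give constants $c_0,C_0>0$ with
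\begin{equation}\label{eq:coercive}
\ph(a,b)\geq\max\{c_0a-C_0b,\ c_0b-C_0a\}.
\end{equation}

The \emph{$f$-divergence} is $D_f(M\|L)=\int\ph(dM/d\lambda,dL/d\lambda)\,d\lambda$, for any $\sigma$-finite $\lambda$ dominating $M$ and $L$. If $L=b\gamma+L^s$ is the Lebesgue decomposition of $L$ with respect to $\gamma$, then
\begin{equation}\label{eq:decomp}
D_f(a\gamma\|L)=\int\ph(a,b)\,d\gamma+f(0)L^s(E).
\end{equation}

\begin{rk}[Zero rates]
\citet{CW} set $\ph(a,0)=0$. On a finite state space the two definitions agree when all off-diagonal rates of $L$ are positive. Their convention is treated in Proposition \ref{prop:conv}.
\end{rk}

\subsection{The mixed strategy game}

Let $\B$ be a nonempty set of generators. Equip it with a $\sigma$-field that contains the singletons and makes every map $L\mapsto D_f(M\|L)$ measurable. A \emph{prior} is a probability measure on $\B$.

We call $\B$ \emph{compact} if it consists of finite measures and is compact in total variation. In that case we use the Borel $\sigma$-field, which is allowed because the payoffs are lower semicontinuous by Fatou's lemma.

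\begin{definition}[Bayes risk, values and equilibria]
The \emph{Bayes risk} of a prior $\mu$ is $R(\mu)=\inf_{M\in\Lp}\int D_f(M\|L)\,\mu(dL)$. Set
\[
\overline V=\inf_{M\in\Lp}\sup_{L\in\B}D_f(M\|L),\qquad \underline V=\sup_\mu R(\mu),
\]
and let $V_k$ be the supremum of $R(\mu)$ over priors carried by at most $k$ generators. A \emph{minimax strategy} attains $\overline V$, and a \emph{maximin strategy} attains $\underline V$. If $\overline V=\underline V$, a pair of such strategies is a \emph{mixed strategy Nash equilibrium}.
\end{definition}

Clearly $V_1\leq V_2\leq\cdots\leq\underline V\leq\overline V$. Here $V_1$ is the maximin value of the pure strategy game.

\section{Main results}\label{sec:main}

Our first result removes the finiteness assumptions from the minimax theorem.

\begin{theorem}[Minimax theorem for arbitrary families]\label{thm:minimax}
Let $f$ satisfy \eqref{eq:standing}, and let $\B$ be any nonempty set of generators on a standard Borel space.
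\begin{enumerate}
\item (Value) We have $\overline V=\underline V=\lim_{k\to\infty}V_k=:V\in[0,\infty]$.
\item (Existence) Nature has a minimax strategy in $\Lp$.
\item (Uniqueness) If $f$ is strictly convex, $f(0)<\infty$ and $V<\infty$, the minimax strategy is unique.
\end{enumerate}
\end{theorem}

\begin{rk}
If $V<\infty$ and some member of $\B$ has finite mean jump rate $L(E)$, then so does every minimax strategy, by \eqref{eq:coercive}.
\end{rk}

\subsection{Results on the existence of equilibria}

By Theorem \ref{thm:minimax}, an equilibrium exists exactly when the probabilist has a maximin strategy. Whether compactness guarantees this depends only on $f(0)$ and $f'(\infty)$.

\begin{theorem}[Divergences that guarantee an equilibrium]\label{thm:nash}
Let $f$ satisfy \eqref{eq:standing}.
\begin{enumerate}
\item (Finite state spaces) Every compact family on every finite state space has a mixed strategy Nash equilibrium if and only if $f'(\infty)<\infty$ or $f(0)=\infty$.
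\item (General state spaces) Every compact family on every standard Borel space has one if and only if $f'(\infty)<\infty$ and $f(0)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proposition}[The convention $\ph(a,0)=0$]\label{prop:conv}
Let $f$ satisfy \eqref{eq:standing}, and redefine $\ph(a,0)=0$. If $\X$ is countable, items (1) and (2) of Theorem \ref{thm:minimax} hold for every nonempty $\B$. If $\X$ is finite, $\B$ is compact, and the nonzero rates of its members are bounded away from zero, a mixed strategy Nash equilibrium exists.
\end{proposition}

The last assertion covers all finite families, and convex hulls of finitely many generators with a common support. It does not extend to all convex hulls.

\subsubsection{Examples}

\begin{example}[A segment without an equilibrium]\label{ex:two}
Suppose $f(0)<\infty=f'(\infty)$, as for $f(t)=t\ln t-t+1$. Let $\pi$ be uniform on two states, and let $L_s$ have both rates equal to $s$. Then $\Lp=\{L_a:a\geq0\}$ and $D_f(L_a\|L_s)=\ph(a,s)$. Take $\B=\{L_s:0\leq s\leq1\}$, the convex hull of $L_0$ and $L_1$.

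For $a>0$ we have $\ph(a,s)\to\infty$ as $s\downarrow0$. Hence $V=\sup_s\ph(0,s)=f(0)$. Since $R(\mu)\leq f(0)\int s\,d\mu$, a maximin strategy would be the point mass at $L_1$. Its Bayes risk is zero, so there is no equilibrium.

The argument is the same under either convention. Thus the existence statement of \citet[Theorem 3.2]{CW} fails for this convex hull. Their reduction to the vertices uses convexity of $L\mapsto D_f(M\|L)$, which is lost at zero rates when $\ph(a,0)=0$.
\end{example}

\subsection{Results on sparse strategies}

On a finite state space, Helly's theorem applied to the sublevel sets of the payoffs gives $V=V_{m+1}$ with $m=\binom{|\X|}2$. We seek a bound that does not depend on the game. Define
\[
\rho_k(f)=\inf V_k/V,
\]
where the infimum is over all $(\X,\pi,\B)$ with $0<V<\infty$. For a random variable $B\geq0$ with finitely many values, put
\[
r(B)=\min_{a\geq0}\E\,\ph(a,B),\qquad r_k(B)=\E\min_{a\geq0}\frac1k\sum_{i=1}^k\ph(a,B_i).
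\]

\begin{definition}[Moderate functions]
We call $f$ \emph{moderate} if $f(t)>0$ for all $t\neq1$ and
\[
f(0)<\infty,\qquad f'(\infty)<\infty,\qquad \limsup_{t\to1}\frac{f(t^2)}{f(1/t)}<\infty.
\]
\end{definition}

\begin{theorem}[Zero-one law]\label{thm:sparse}
Let $f$ satisfy \eqref{eq:standing}.
\begin{enumerate}
\item (Reduction to one random variable) For every $k\geq1$,
\begin{equation}\label{eq:scalar}
\rho_k(f)=\inf_B\frac{r_k(B)}{r(B)},
\end{equation}
where $B$ ranges over positive, finitely valued random variables with $r(B)>0$. The number $\rho_k(f)$ is unchanged if only finite $\X$ and finite $\B$ are allowed.
\item (Moderate case) If $f$ is moderate, then $\rho_k(f)\to1$. For every $\eps>0$ there is $k=k(f,\eps)$ such that, in every game with $V<\infty$, the uniform prior on some list of $k$ members of $\B$, with repetitions allowed, has Bayes risk at least $(1-\eps)V$.
\item (All other cases) If $f$ is not moderate, then $\rho_k(f)=0$ for every $k$.
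\end{enumerate}
\end{theorem}

\subsubsection{Examples}

Total variation, the Jensen--Shannon divergence, the triangular discrimination and the $\alpha$-divergences with $0<\alpha<1$ are moderate. The Kullback--Leibler and $\chi^2$-divergences, in either direction, are not.

\begin{corollary}[Sharp rates]\label{cor:rates}
\leavevmode
\begin{enumerate}
\item (Total variation) If $f(t)=|t-1|$ and $j=\lfloor k/2\rfloor$, then $\rho_k(f)=1-4^{-j}\binom{2j}j$.
\item ($\alpha$-divergence) Let $f(t)=\frac{t^\alpha-\alpha t-(1-\alpha)}{\alpha(\alpha-1)}$. If $0<\alpha\leq1/2$, then $\rho_k(f)=1-k^{-\alpha/(1-\alpha)}$. If $1/2<\alpha<1$, then $1-\rho_k(f)\asymp1/k$, with constants depending on $\alpha$.
\end{enumerate}
\end{corollary}

Two of these constants are familiar. The case $\alpha=1/2$ is the Euclidean circumradius problem \citep{BC08,BK13}. The total variation constant appears in zero-rate list decoding \citep{B86,ABP19}.

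\begin{example}[An undominated family with slow convergence]
Let $f$ be moderate and $\pi$ uniform on $\mathbb R/\mathbb Z$. For $0<\theta<1/2$, let $L_\theta$ jump from $x$ to $x+\theta$ at rate $1$. These fluxes and their reversals are mutually singular. Minimizing pointwise, a prior with weights $w_1,\ldots,w_k$ has Bayes risk
\[
\sum_{i=1}^k\min_{a\geq0}\{w_if(a)+(2-w_i)f'(\infty)a\}.
\]
By concavity and symmetry, $V_k=\min_a\{f(a)+(2k-1)f'(\infty)a\}$, and so $V=f(0)$. A moderate $f$ may equal $f(0)-1/\ln(1/t)$ near zero. Taking $a=k^{-2}$ then gives $V-V_k\gtrsim1/\ln k$ for large $k$. Hence the convergence in Theorem \ref{thm:sparse} need not have a polynomial rate.
\end{example}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:minimax}}

We use the following result of \citet[Lemma A1.1]{DS94}. If $a_j$ are $[0,\infty)$-valued measurable functions on a finite measure space, there are $g_j\in\mathrm{conv}(a_j,a_{j+1},\ldots)$ that converge almost everywhere to a $[0,\infty]$-valued function. Its use in place of compactness follows \citet{Z10}, who works with a fixed reference measure. Here a reference measure must first be found.

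\begin{lemma}\label{lem:compact}
Let $\gamma$ be a finite symmetric measure and $M_j=a_j\gamma\in\Lp$. Suppose $\sup_jD_f(M_j\|L_0)<\infty$ for some generator $L_0$. Then there is $M=a\gamma\in\Lp$ such that, for every generator $L$,
\[
D_f(M\|L)\leq\limsup_jD_f(M_j\|L),\qquad \int e^{-a}\,d\gamma\leq\limsup_j\int e^{-a_j}\,d\gamma.
\]
\end{lemma}

\begin{proof}
Let $a$ be the limit of the $g_j$ above, and put $\ph(\infty,b)=\infty$. By \eqref{eq:coercive}, $\ph(\cdot,b)$ is lower semicontinuous on $[0,\infty]$. Convexity, Fatou's lemma and \eqref{eq:decomp} give both inequalities. Taking $L=L_0$ shows that $a$ is finite almost everywhere. Like each $a_j$, it is symmetric and vanishes almost everywhere on $N\times\X$ when $\pi(N)=0$. Thus $a\gamma\in\Lp$.
\end{proof}

Put $W=\lim_kV_k$. For items (1) and (2), it suffices to find $M\in\Lp$ with $D_f(M\|L)\leq W$ for all $L\in\B$. We may assume $W<\infty$. Fix $L_0\in\B$. Below, $S$ denotes a countable subset of $\B$ containing $L_0$, and
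\[
K(S)=\{M\in\Lp:D_f(M\|L)\leq W\text{ for all }L\in S\}.
\]

\emph{Step 1: countable families.} Given $L_1,\ldots,L_n\in\B$ and $\eta>0$, consider the convex set
\[
U=\{u\in\mathbb R^n:\text{some }M\in\Lp\text{ has }D_f(M\|L_i)\leq u_i\text{ for all }i\}.
\]
It is nonempty, since the uniform prior has finite Bayes risk. Suppose it misses $(-\infty,W+\eta)^n$. Separation gives a probability vector $w$ with $\sum_iw_iu_i\geq W+\eta$ on $U$. For $0<s<1$, the prior with weights $(1-s)w_i+s/n$ then has Bayes risk at least $(1-s)(W+\eta)$, because any $M$ with an infinite payoff has infinite risk. This exceeds $W$ for small $s$, a contradiction.

So every finite subfamily admits an $M$ whose payoffs are at most $W+\eta$. Exhausting $S$, letting $\eta\to0$ and applying Lemma \ref{lem:compact}, we get $K(S)\neq\emptyset$.

\emph{Step 2: a dominating measure.} Let $J(S)\leq W$ be the minimum of $D_f(\cdot\|L_0)$ on $K(S)$, and let $A(S)$ be the set of minimizers. This set is convex, and it is nonempty by Lemma \ref{lem:compact}. The function $J$ is nondecreasing in $S$. It therefore attains its supremum at some $S_1$, the union of a maximizing sequence. Consequently $A(S')\subseteq A(S)$ whenever $S_1\subseteq S\subseteq S'$.

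Let $\lambda$ be a finite symmetric measure dominating the members of $S_1$. For $M\in A(S_1)$, let $M=M^a+M^s$ be its Lebesgue decomposition with respect to $\lambda$. Both parts are symmetric, so $M^a\in\Lp$, and
\[
D_f(M\|L)=D_f(M^a\|L)+f'(\infty)M^s(E),\qquad L\in S_1.
\]
Minimality forces $M^s=0$. Hence $\lambda$ dominates all of $A(S_1)$.

\emph{Step 3: arbitrary families.} The functional $I(M)=\int\exp(-dM/d\lambda)\,d\lambda$ is bounded and strictly convex on $A(S_1)$. By Lemma \ref{lem:compact}, it has a unique minimizer $M_S$ on $A(S)$ for each $S\supseteq S_1$. Since $I(M_S)$ is nondecreasing in $S$, it attains its supremum at some $S_2\supseteq S_1$.

For any $L\in\B$, the generator $M_{S_2\cup\{L\}}$ lies in $A(S_2)$ and has the same value of $I$ as $M_{S_2}$. The two are therefore equal, and $D_f(M_{S_2}\|L)\leq W$. This proves items (1) and (2).

\emph{Step 4: uniqueness.} For an infinite family we need an improvement that is uniform in $L$. Assume the hypotheses of item (3), and let $a\gamma\neq a'\gamma$ be minimax strategies, with $\gamma$ finite and symmetric. After exchanging them if necessary, there is $\tau>0$ for which the symmetric set
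\[
G=\{a+4\tau\leq a'\leq1/\tau\}
\]
has positive measure. Put $\bar a=(a+a')/2$, $\Gamma(b)=(\ph(a,b)+\ph(a',b))/2$ and $c=f'(2)>0$. We claim that for each $\theta>0$ there is $\eps\in(0,\tau]$ such that, on $G$,
\begin{equation}\label{eq:gain}
\ph(\bar a-\eps,b)\leq\Gamma(b)-\eps(c-\theta b)\qquad\text{for all }b\geq0.
\end{equation}

The case $b=0$ follows from $f'(\infty)\geq c$. For $b>0$, convexity and $\bar a-\eps\geq\tau$ give
\[
\ph(\bar a-\eps,b)\leq\ph(\bar a,b)-\eps f'(\tau/b),\qquad \ph(\bar a,b)\leq\Gamma(b).
\]
This proves \eqref{eq:gain} for $b\leq\tau/2$. Since $0\leq-tf'(t)\leq f(0)-f(t)\to0$ as $t\downarrow0$, it also proves it for $b\geq b_1$, where $b_1$ does not depend on $\eps$. For $b\in[\tau/2,b_1]$, strict convexity and compactness bound $\Gamma(b)-\ph(\bar a,b)$ below by a positive constant on $G$. A small $\eps$ therefore gives the claim.

By \eqref{eq:coercive}, the densities $b$ in \eqref{eq:decomp} satisfy $\int_Gb\,d\gamma\leq C$ uniformly over $L\in\B$. Using \eqref{eq:gain} on $G$ and convexity elsewhere, every payoff of $(\bar a-\eps\mathbf1_G)\gamma\in\Lp$ is at most $V-\eps(c\gamma(G)-\theta C)$. For small $\theta$ this contradicts the definition of $V$. \qed

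\subsection{Proof of Theorem \ref{thm:nash}}\label{sec:pfnash}

\emph{Sufficiency.} If $V=\infty$, choose priors with $R(\mu_j)\geq4^j$. Then $\sum_{j\geq1}2^{-j}\mu_j$ is maximin.

Now let $V<\infty$. Choose priors with $R(\mu_j)\to V$ and, by compactness, assume $\mu_j\to\mu$ weakly. We must show that
\begin{equation}\label{eq:opt}
\int D_f(M\|L)\,\mu(dL)\geq V
\end{equation}
for all $M\in\Lp$. This holds whenever $D_f(M\|\cdot)$ is finite and continuous on $\B$, or identically infinite.

Suppose $\X$ is finite and $f'(\infty)<\infty$. The payoff is continuous if $M$ has positive off-diagonal rates. For general $M$, fix such a positive $M'\in\Lp$ and apply \eqref{eq:opt} to $(1-s)M+sM'$. Convexity and $s\downarrow0$ give \eqref{eq:opt} for $M$.

Suppose $\X$ is finite and $f(0)=f'(\infty)=\infty$. A payoff is finite exactly when the two generators have the same support. Since $V<\infty$, all members of $\B$ share one support. Each payoff function is thus continuous or identically infinite.

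Suppose $\X$ is arbitrary and $f(0),f'(\infty)<\infty$. Then $\ph$ is continuous on $[0,\infty)^2$, and $\ph(a,b)\leq f'(\infty)a+f(0)b$. If $M(E)<\infty$, generalized dominated convergence, applied along subsequences whose densities converge almost everywhere, shows that $D_f(M\|\cdot)$ is continuous. If $M(E)=\infty$, it is identically infinite by \eqref{eq:coercive}.

\emph{Necessity.} Example \ref{ex:two} handles $f(0)<\infty=f'(\infty)$ in both items. It remains to give a counterexample for item (2) when $f(0)=\infty$.

Let $\pi$ be uniform on $[0,1)\times\{0,1\}$. For a function $b\geq0$ on $[0,1)$, let $L_b\in\Lp$ flip the second coordinate at rate $b(x)$. Then $D_f(L_a\|L_b)=\int_0^1\ph(a,b)\,dx$. Against these generators Nature may restrict itself to the $L_a$, by deleting the part of its flux singular to $L_1$.

For $j\geq2$ and real $b\geq1$, put
\[
F_j(a,b)=(1-1/j)f(a)+\ph(a,b)/j.
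\]
The minimum over $a$ is attained in $[1,b]$. It is continuous in $b$, vanishes at $b=1$, and tends to infinity with $b$ by \eqref{eq:coercive}. Choose $b_j$ so that the minimum is $1$, and let $a_j\in[1,b_j]$ attain it.

Since $f(a_j)\leq j/(j-1)$, we may pass to a subsequence along which $a_j\to a_*\geq1$, with $f(a_*)\leq1$. From $1\leq F_j(1,b_j)=\ph(1,b_j)/j$ we get $b_j\to\infty$. Hence
\begin{equation}\label{eq:mass}
b_j/j\leq1/f(a_j/b_j)\longrightarrow0.
\end{equation}
Choose $\theta_j\in(0,1)$ with $\theta_j\to1$ and $\kappa_j:=\theta_ja_*/a_j<1$. For each of the $j$ intervals $T=[(i-1)/j,i/j)$, put
\[
b_{j,T}=\kappa_j\big(1+(b_j-1)\mathbf1_T\big)+(1-\theta_j)a_*.
\]
Let $\B$ consist of $L_1$ and all the $L_{b_{j,T}}$. By \eqref{eq:mass}, $b_{j,T}\to1$ in $L^1$, uniformly in $T$, so $\B$ is compact. Convexity and homogeneity give
\begin{equation}\label{eq:strict}
D_f(L_{a_*}\|L_{b_{j,T}})\leq\kappa_jF_j(a_j,b_j)=\kappa_j<1,\qquad D_f(L_{a_*}\|L_1)\leq1.
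\end{equation}

Put $\eta_j=(1-\theta_j)a_*/\kappa_j\to0$. The uniform prior on the $j$ generators $L_{b_{j,T}}$ has Bayes risk
\[
\kappa_j\min_a\big\{(1-1/j)\ph(a,1+\eta_j)+\ph(a,b_j+\eta_j)/j\big\}.
\]
The minimum is at most $1$ by \eqref{eq:strict}, so it is attained along a bounded sequence $a_j'\geq1$. We have $\ph(a_j',1+\eta_j)=f(a_j')+o(1)$. For large $j$ we also have $a_j'\leq b_j$, so $\ph(a_j',b_j+\eta_j)\geq\ph(a_j',b_j)$. These Bayes risks are therefore at least $1-o(1)$, and $V=1$. By \eqref{eq:strict}, a maximin strategy would be the point mass at $L_1$, whose Bayes risk is zero. \qed

\subsection{Proof of Proposition \ref{prop:conv}}

Again assume $W=\lim_kV_k<\infty$. Allow symmetric fluxes in $[0,\infty]^E$, with $\ph(\infty,b)=\infty$ for $b>0$ and $\ph(\infty,0)=0$. This space is compact, and the payoffs are lower semicontinuous on it.

The separation argument in Step 1 uses only nonnegativity and convexity in $M$. It shows that the closed sets $\{D_f(\cdot\|L)\leq W+\eta\}$, for $L\in\B$ and $\eta>0$, have the finite intersection property. So they have a common point. Its entries can be infinite only on pairs that no member of $\B$ charges in either direction. Resetting those entries to zero proves the first assertion.

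For the second, the support of $L$ is locally constant on $\B$. The payoff is therefore continuous when $M$ has positive rates, and the first case of Section \ref{sec:pfnash} applies unchanged. \qed

\subsection{Proof of Theorem \ref{thm:sparse}}

Write $c_k\in[0,1]$ for the right side of \eqref{eq:scalar}. We begin with a sampling estimate whose error is relative, even when the quantity estimated is small.

\begin{lemma}\label{lem:sample}
Suppose $|Z|\leq K$ and $\PP(Z\geq1)\geq1/2$. Let $P=\E Z^+$ and $N=\E Z^-$, and let $\widehat P,\widehat N$ be their empirical versions from $k$ samples. Then
\[
\E\min(\widehat P,\widehat N)\geq(1-8K/\sqrt k)\min(P,N).
\]
\end{lemma}

\begin{proof}
Note that $K\geq1$ and $P\geq1/2$. We may assume $k\geq64K^2$. The loss is
\[
\min(P,N)-\E\min(\widehat P,\widehat N)=\tfrac12\big(\E|\overline Z|-|\E Z|\big)\leq\frac K{2\sqrt k}.
\]
This suffices if $N\geq1/4$. Otherwise $\E Z\geq1/4$, and the loss equals
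\begin{align*}
\E[-Z_1;\overline Z<0]&\leq N\,\PP(Z_2+\cdots+Z_k<K)\\
&\leq N\,\PP(\overline Z<1/8)\leq\frac{64K^2}kN\leq\frac{8K}{\sqrt k}N,
\end{align*}
by independence and Chebyshev's inequality.
\end{proof}

\emph{Step 1: $\rho_k(f)\leq c_k$.} Let $B$ be positive with finite range $\Omega$ and $r(B)>0$. For $n\geq k$, take $\X=\Omega^n\times\{0,1\}$, and let $\pi$ be the law of $(B_1,\ldots,B_n)$ together with an independent fair bit. Let $L_i$ flip the bit at a rate equal to the $i$th coordinate. Other jumps only increase Nature's payment, so
\[
R(w)=\E\min_a\sum_{i=1}^nw_i\ph(a,B_i).
\]
This is concave and symmetric in $w$. Hence $V_k=r_k(B)$ and $V=r_n(B)$. All minima may be taken over $[\min\Omega,\max\Omega]$, where $\ph$ is bounded, so the law of large numbers gives $r_n(B)\to r(B)$. Only finite games were used.

\emph{Step 2: if $c_k>0$, then $f$ is moderate.} By \eqref{eq:standing}, the zero set of $f$ is an interval $[t_-,t_+]\subset(0,\infty)$. Suppose $q=t_+/t_->1$. Let $B$ take the values $1/q,1,q$ with probabilities $p,1-2p,p$. The zero sets of $\ph(\cdot,1/q)$ and $\ph(\cdot,q)$ are disjoint, but each meets that of $\ph(\cdot,1)$. Thus $r(B)\gtrsim p$ and $r_k(B)\lesssim p^2$ as $p\to0$, which contradicts $c_k>0$. So $f$ vanishes only at $1$.

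Now fix $x,y,z>0$ with $x\neq z$. Let $B=z$ with probability $p$, and $B=x$ otherwise. As $p\to0$, the minimizer in $r(B)$ tends to $x$, so $r(B)/p\to\ph(x,z)$. Using $a=y$ when exactly one sample equals $z$ gives
\[
r_k(B)\leq p\big((k-1)\ph(y,x)+\ph(y,z)\big)+O(p^2).
\]
Consequently there is $C\geq1$ such that
\begin{equation}\label{eq:Q}
\ph(x,z)\leq C\big(\ph(y,x)+\ph(y,z)\big)\qquad\text{for all }x,y,z>0.
\end{equation}

Take $x=1$ and $z\leq y=1/(2C)$. Convexity gives $\ph(y,z)\leq y\ph(1,z)$, so $\ph(1,z)\leq2Cf(y)$. Letting $z\to0$ gives $f'(\infty)<\infty$. Taking $y=z$ in \eqref{eq:Q} gives $\ph(x,z)\leq C\ph(z,x)$, and hence $f(0)\leq Cf'(\infty)$. Finally, $(x,y,z)=(t^2,t,1)$ gives
\[
f(t^2)\leq C\big(t^2f(1/t)+f(t)\big)\leq C(t^2+Ct)f(1/t).
\]
So $f$ is moderate. With Step 1, this proves item (3).

\emph{Step 3: $\rho_k(f)\geq c_k$.} We sample from a given prior, as in \citet{A94} and \citet{LY94}. We may assume $c_k>0$. By Step 2, $\ph$ is finite and continuous on $[0,\infty)^2$. Thus $r_k(B)\geq c_kr(B)$ also holds when $B$ takes the value zero.

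Let $\mu=\sum_iw_i\delta_{L_i}$ be finitely supported. Draw independent indices $I_1,\ldots,I_k$ with law $w$, and let $\widehat\mu$ be the empirical prior. Fix $\eta>0$. For each of the finitely many values of $\widehat\mu$, choose a strategy of Nature with risk at most $R(\widehat\mu)+\eta$. Let a finite $\gamma\in\Lp$ dominate these strategies. Write $L_i=b_i\gamma+L_i^s$, $s_i=f(0)L_i^s(E)$ and $\check b_i(x,y)=b_i(y,x)$. By symmetry and \eqref{eq:decomp},
\[
R(\widehat\mu)+\eta\geq\int\min_a\frac1k\sum_{j=1}^k\frac{\ph(a,b_{I_j})+\ph(a,\check b_{I_j})}2\,d\gamma+\frac1k\sum_{j=1}^ks_{I_j}.
\]

For $e\in E$, let $B^e$ equal $b_{I_1}(e)$ or $\check b_{I_1}(e)$ according to an independent fair coin. The minimum of an average over $k$ such coins is at least the average of the minima. Therefore
\[
\E R(\widehat\mu)+\eta\geq\int r_k(B^e)\,d\gamma+\sum_iw_is_i
\geq c_k\Big(\int r(B^e)\,d\gamma+\sum_iw_is_i\Big)\geq c_kR(\mu).
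\]
For the last inequality, the smallest minimizer $a(e)$ in $r(B^e)$ is finite, measurable and symmetric, so $a\gamma\in\Lp$.

Letting $\eta\to0$, some value of $\widehat\mu$ has Bayes risk at least $c_kR(\mu)$. By Theorem \ref{thm:minimax}, $R(\mu)$ can be arbitrarily close to $V$. This proves item (1) and reduces item (2) to showing that $c_k\to1$ for moderate $f$.

\emph{Step 4: estimates for moderate $f$.} Put $h(u)=f(e^u)$ for $u\geq0$. Moderation and continuity give $f(e^{2s})\lesssim f(e^{-s})$ on every bounded range of $s$. Monotonicity gives $f(e^s)\leq f(e^{2s})$. Convexity gives $f(t)/|t-1|\leq|f'(t)|\leq f(t^2)/|t^2-t|$ for $t\neq1$. Thus, on every bounded range of $s\neq0$,
\begin{equation}\label{eq:local}
f(e^s)\asymp h(|s|),\qquad h(2|s|)\asymp h(|s|),\qquad |f'(e^s)|\asymp h(|s|)/|s|.
\end{equation}
Since $f(0)$ and $f'(\infty)$ are finite, it follows that for all $x,z>0$,
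\[
\ph(x,z)\asymp\max(x,z)\,h\big(\min\{|\ln(x/z)|,1\}\big).
\]
This implies \eqref{eq:Q}. Indeed, by monotonicity and the symmetry of the last expression, we may assume $x\leq y\leq z$. If $y\leq z/e$, then $\ph(y,z)\asymp z\gtrsim\ph(x,z)$. Otherwise $y\asymp z$. One of $\ln(y/x)$ and $\ln(z/y)$ is at least half of $\ln(z/x)$, and \eqref{eq:local} applies.

Put $g=|f'|$. If $f'(0+)=-\infty$, choose $t_1\in(0,1)$ with $g(t_1)\geq f'(\infty)$. Otherwise put $t_1=1/2$. We claim that
\begin{equation}\label{eq:omega}
\omega(K):=\sup_{b>0,\,b\neq1}\frac1{\ph(1,b)}\int_{t_1}^\infty\big(g(t/b)-Kg(t)\big)^+dt\longrightarrow0\qquad(K\to\infty).
\end{equation}
It suffices to consider sequences $K_j\to\infty$ and $b_j\to b\in[0,\infty]$.

Suppose $b\notin\{1,\infty\}$. Then $\ph(1,b_j)\to\ph(1,b)>0$. For large $j$, the integrand vanishes beyond $\max(2,\sup_jb_j)$. On the remaining interval it is uniformly bounded, and it tends to zero for $t\neq1$. Dominated convergence applies.

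Suppose $b=\infty$. Then $\ph(1,b_j)\sim b_jf(0)$. Substituting $t=b_ju$, it suffices to treat $\int_0^\infty(g(u)-K_jg(b_ju))^+du$. For large $j$, the integrand vanishes on $[1,\infty)$. On $(0,1)$ it tends to zero and is dominated by $g$, whose integral there is $f(0)$.

Suppose $b=1$. Put $d_j=|\ln b_j|$ and fix $\theta\in(0,1)$. For large $j$, the integrand vanishes when $t\geq e$. If $t\in[t_1,e]$ and $|\ln t|\geq\theta d_j$, then $|\ln(t/b_j)|\leq(1+1/\theta)|\ln t|$. By monotonicity of $f'$ and \eqref{eq:local}, $g(t/b_j)\leq C_\theta g(t)$, so the integrand eventually vanishes there too. The remaining interval has length $\lesssim\theta d_j$, and on it
\[
g(t/b_j)\lesssim h(d_j)/d_j\asymp\ph(1,b_j)/d_j,
\]
with constants independent of $\theta$. Letting $\theta\to0$ proves \eqref{eq:omega}.

\emph{Step 5: $c_k\to1$ for moderate $f$.} Let $B$ be positive and finitely valued. By homogeneity, assume that $1$ is a median of $B$. Let $a>0$ attain $r(B)$. With probability at least $1/2$, the point $1$ lies between $a$ and $B$, so $\ph(a,1)\leq2r(B)$. By \eqref{eq:Q},
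\begin{equation}\label{eq:median}
\E\,\ph(1,B)\leq3Cr(B).
\end{equation}

Put $X_t=f'(t/B)$, $P_t=\E X_t^+$ and $N_t=\E X_t^-$. For every $a\geq0$ we have $\E\,\ph(a,B)=\int_0^aP_t\,dt+\int_a^\infty N_t\,dt$, and $P_t-N_t$ is nondecreasing. The same holds for the empirical law. Hence
\begin{equation}\label{eq:layer}
r(B)=\int_0^\infty\min(P_t,N_t)\,dt,\qquad r_k(B)=\int_0^\infty\E\min(\widehat P_t,\widehat N_t)\,dt.
\end{equation}

For $K\geq1$, truncate $X_t$ to the interval $[-Kg(t),Kg(t)]$, and let $P_t^K,N_t^K$ be the means of the resulting positive and negative parts. With probability at least $1/2$, we have $X_t\geq g(t)$ if $t>1$, and $X_t\leq-g(t)$ if $t<1$. Truncation only decreases both parts. Lemma \ref{lem:sample}, applied to the truncated variable divided by $\pm g(t)$, therefore gives
\begin{equation}\label{eq:trunc}
r_k(B)\geq\int_0^\infty\min(P_t^K,N_t^K)\,dt-\frac{8K}{\sqrt k}\,r(B).
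\end{equation}

For $t<t_1$, truncation does not change $\min(P_t,N_t)$ once $K$ is large in terms of $f$. If $f'(0+)$ is finite, this is because $f'$ is bounded and nothing is truncated. Otherwise $X_t\leq f'(\infty)\leq g(t)$, and so $P_t^K=P_t\leq g(t)/2\leq N_t^K$.

For $t\geq t_1$, truncation lowers the minimum by at most $\E(|X_t|-Kg(t))^+$. By \eqref{eq:omega} and \eqref{eq:median}, the integral of this loss is at most $3C\omega(K)r(B)$. Thus \eqref{eq:trunc} yields, for all large $K$,
\[
c_k\geq1-3C\omega(K)-8K/\sqrt k.
\]
Letting $k\to\infty$ and then $K\to\infty$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:rates}}

For total variation, $P_t=\PP(B\leq t)=1-N_t$. By \eqref{eq:layer}, $r_k(B)=\int\beta_k(P_t)\,dt$, where $\beta_k$ is the $k$th Bernstein polynomial of $\min(p,1-p)$. This polynomial is concave, symmetric about $1/2$, and zero at $0$ and $1$. Hence $\beta_k(p)\geq2\beta_k(1/2)\min(p,1-p)$, and so $r_k(B)\geq2\beta_k(1/2)r(B)$. Equality holds when $B$ has two equally likely values. For a uniform random sign $Z$,
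\[
2\beta_k(1/2)=1-\E|\overline Z|=1-4^{-j}\binom{2j}j.
\]

For the $\alpha$-divergence, put $p=1/(1-\alpha)$, $Y=B^{1-\alpha}$ and $H(Y)=\E Y^p-(\E Y)^p$. The minimizer in $r(B)$ is $(\E Y)^p$. Thus $r(B)=H(Y)/\alpha$ and $r(B)-r_k(B)=H(\overline Y)/\alpha$, which gives
\[
1-\rho_k(f)=\sup_Y H(\overline Y)/H(Y).
\]
By continuity, $Y$ may take the value zero.

If $p\leq2$, differentiation and Jensen's inequality show that $c\mapsto H(Y+c)$ is nonincreasing on $[0,\infty)$. Replacing the summands by their means one at a time gives $H(Y_1+\cdots+Y_k)\leq kH(Y)$. So the supremum is at most $k^{1-p}=k^{-\alpha/(1-\alpha)}$. Bernoulli variables with mean tending to zero approach this bound.

If $p>2$, normalize $\E Y=1$. Since $y^p-1-p(y-1)\asymp(y-1)^2+|y-1|^p$ for $y\geq0$, we have $H(Y)\asymp\operatorname{Var}Y+\E|Y-1|^p$, and likewise for $\overline Y$. The Marcinkiewicz--Zygmund inequality gives $\E|\overline Y-1|^p\lesssim k^{-p/2}\E|Y-1|^p$. The supremum is therefore $\lesssim1/k$. Taking $Y=1\pm s$ with equal probabilities and $s\to0$ shows that it is at least $1/k$. \qed

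\begin{thebibliography}{99}

\bibitem[Alon et~al.(2019)]{ABP19}
N.~Alon, B.~Bukh and Y.~Polyanskiy. List-decodable zero-rate codes. \emph{IEEE Trans. Inform. Theory}, 65(3):1657--1667, 2019.

\bibitem[Alth\"ofer(1994)]{A94}
I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.}, 199:339--355, 1994.

\bibitem[B\u{a}doiu and Clarkson(2008)]{BC08}
M.~B\u{a}doiu and K.~L. Clarkson. Optimal core-sets for balls. \emph{Comput. Geom.}, 40(1):14--22, 2008.

\bibitem[Blinovsky(1986)]{B86}
V.~M. Blinovsky. Bounds for codes in the case of list decoding of finite volume. \emph{Problems Inform. Transmission}, 22(1):7--19, 1986.

\bibitem[Brandenberg and K\"onig(2013)]{BK13}
R.~Brandenberg and S.~K\"onig. No dimension-independent core-sets for containment under homothetics. \emph{Discrete Comput. Geom.}, 49(1):3--21, 2013.

\bibitem[Choi and Wolfer(2023)]{CW}
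M.~C.~H. Choi and G.~Wolfer. Markov chain entropy games and the geometry of their Nash equilibria. arXiv:2310.04115, 2023. Numbering refers to the version of September 2025.

\bibitem[Delbaen and Schachermayer(1994)]{DS94}
F.~Delbaen and W.~Schachermayer. A general version of the fundamental theorem of asset pricing. \emph{Math. Ann.}, 300:463--520, 1994.

\bibitem[Gushchin and Zhdanov(2006)]{GZ06}
A.~A. Gushchin and D.~A. Zhdanov. A minimax result for $f$-divergences. In \emph{From Stochastic Calculus to Mathematical Finance}, pages 287--294. Springer, 2006.

\bibitem[Haussler(1997)]{H97}
D.~Haussler. A general minimax result for relative entropy. \emph{IEEE Trans. Inform. Theory}, 43(4):1276--1280, 1997.

\bibitem[Kemperman(1974)]{K74}
J.~H.~B. Kemperman. On the Shannon capacity of an arbitrary channel. \emph{Indag. Math. (Proceedings)}, 77(2):101--115, 1974.

\bibitem[Lai and Choi(2025)]{LC}
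Z.~Lai and M.~C.~H. Choi. Information-theoretic minimax and submodular optimization algorithms for multivariate Markov chains. arXiv:2511.00769, 2025.

\bibitem[Lipton and Young(1994)]{LY94}
R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{Proc. 26th ACM Symposium on Theory of Computing}, pages 734--740, 1994.

\bibitem[Nakibo\u{g}lu(2019)]{N19}
B.~Nakibo\u{g}lu. The R\'enyi capacity and center. \emph{IEEE Trans. Inform. Theory}, 65(2):841--860, 2019.

\bibitem[\v{Z}itkovi\'c(2010)]{Z10}
G.~\v{Z}itkovi\'c. Convex compactness and its applications. \emph{Math. Financ. Econ.}, 3(1):1--12, 2010.

\end{thebibliography}

\end{document}
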